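# A Sharp Complexity Threshold for Penalized Least Squares with Gaussian Designs

Claude

*Autonomous unpublished manuscript*

We determine when least squares with a nonconvex penalty, such as SCAD or the minimax concave penalty, becomes intractable for a random model matrix. Let the matrix be Gaussian, with $m$ observations and $n$ variables, and let $\kappa<1$ be the maximal concavity of the penalty. For $n/m$ below $(1-\sqrt\kappa)^2$ the problem is convex. We prove that above this ratio it is NP-hard for almost every model matrix, with the instance encoded in the response alone. The transition takes place within $m^{1/3+\varepsilon}$ variables. At any fixed ratio above the threshold, it is NP-hard even to approximate the optimal value within $m^{1-\varepsilon}$, or to locate the estimator within distance $m^{1/2-\varepsilon}$.

**Keywords:** NP-hardness; penalized least squares; SCAD; random design; phase transition; Marchenko–Pastur law

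**AMS Subject Classification:** 62J07; 68Q17; 60B20

## 1. Introduction

Huo and Chen [1] proved that computing a penalized least squares estimator is NP-hard for several nonconvex penalties, among them the SCAD penalty of Fan and Li [2]. Their model matrix is the incidence matrix of an instance of exact cover by 3-sets. A statistician may reply that such a matrix is never observed. Model matrices are usually sampled, and sampled matrices have many properties that an algorithm could exploit. The practical question is therefore which model matrices make the estimator hard to compute.

One source of tractability is well known [3]. If the smallest eigenvalue of the Gram matrix exceeds the concavity of the penalty, then the whole objective is convex. We show that for Gaussian matrices, and for algorithms that must handle every response, this is essentially the only source. Slightly beyond the point where convexity fails, almost every matrix gives an NP-hard problem. For SCAD with the customary parameter $a=3.7$, this happens when the number of variables passes 15.3% of the number of observations. At that ratio the matrix has full column rank and a condition number of about 2.3.

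A reduction that cannot choose the matrix must work with the one it is given. Ours uses the eigenvectors at the lower edge of the spectrum, and writes a graph into the signs of some of the coefficients. The hardness is robust: the gap in the objective is nearly linear in $m$, and it survives noise in the response.

Section 2 gives the formulation and reviews earlier work. Section 3 states the threshold theorems and their corollaries. Section 4 explains the reduction, and Section 5 discusses the scope of the results. All proofs are in the appendices.

## 2. Problem Formulation

For $\Phi\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$, consider

$$(PLS)\qquad \min_x\ f_y(x)=\|y-\Phi x\|^2+\sum_{i=1}^nP(x_i),\qquad P(t)=\lambda_0\,p(|t|).$$

Unmarked norms are Euclidean or operator norms. The penalty $p$ and the constant $\lambda_0$ are fixed. The entries of $\Phi$ are independent $N(0,1/m)$ variables, so its columns have nearly unit length.

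The *concavity* $\kappa$ is the smallest number for which $\psi(t)=P(t)+\kappa t^2$ is convex on $\mathbb R$. Put

$$\alpha_c=(1-\sqrt\kappa)^2,\qquad \Delta=n/m-\alpha_c .$$

Algorithms may read $\Phi$ to any precision. We assume that $p$, $p'$ and the constants attached to $p$ can be evaluated in polynomial time. The reduction is described in real arithmetic. Polynomially many bits suffice, because its output may be perturbed by an inverse polynomial amount, and the eigenvalue gaps of a Gaussian Gram matrix exceed $2^{-\mathrm{poly}(m)}$ with probability tending to one.

### 2.1. Penalty Functions and Earlier Hardness Results

Three examples will be followed through the paper.

- SCAD [2], with parameters $\lambda$ and $a$, has $p''=-1/(a-1)$ on $(\lambda,a\lambda)$ and is linear or constant elsewhere. Thus $\kappa=\lambda_0/[2(a-1)]$.
- The hard-threshold function $p(t)=\lambda^2-(\lambda-t)_+^2$ has $\kappa=\lambda_0$. For $\lambda_0<1$ it gives the minimax concave penalty (MCP) [3] with shape parameter $1/\lambda_0$.
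- The Nikolova penalty [4], $p(t)=t/(1+t)$, has $\kappa=\lambda_0$.

In the first two examples $\kappa/\lambda_0$ is the constant $c$ that Huo and Chen use in their condition C2.

NP-hardness of sparse approximation goes back to Natarajan [5]. After [1], strong NP-hardness was proved for bridge regression [6]. The closest earlier result is that of Chen, Ge, Wang, Wang, Ye and Yin [7], who treat general concave penalties and allow a polynomially large additive error. Further inapproximability results for subset selection appear in [8–10]. Each of these reductions constructs its own model matrix.

For random matrices, stationary points are statistically accurate when the signal is sufficiently sparse [11]. Evidence of difficulty comes from replica calculations for SCAD [12], from the geometry of near-optimal solutions [13], and from lattice assumptions [14]. These works do not prove NP-hardness.

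## 3. The Threshold for PLS Estimators

We impose three conditions on the penalty.

**P1.** The function $p$ is concave, nondecreasing and bounded, with $p(0)=0$ and $p(\infty)-p(t)=O(1/t)$.

**P2.** $0<\kappa<1$.

**P3.** There is a point $t_0$ such that $\psi$ is twice continuously differentiable just to its left, with $\psi''(t_0-h)=O(h)$ as $h\downarrow0$. Moreover, with
$$D(h)=\psi(t_0+h)-\psi(t_0)-\psi'(t_0-)\,h,$$
either $D(h)=h^2/\nu$ for a constant $\nu>0$ and all small $h\ge0$, or $\psi$ has a corner at $t_0$. In the second case we put $\nu=0$.

Under P2 the penalty is nonconvex, but its univariate thresholding rule is continuous, as Fan and Li [2] require. Condition P3 says that the maximal concavity is attained next to a breakpoint. Our examples satisfy P1, and they satisfy P3 as follows.

- For SCAD, take $t_0=a\lambda$ and $\nu=1/\kappa$.
- For MCP, take $t_0=\lambda$ and $\nu=1/\kappa$.
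- For the Nikolova penalty, take $t_0=0$ and $\nu=0$. The same choice works for any $p\in C^3[0,\infty)$ that is most concave at the origin.

The tractable side follows from known results (Appendix B).

**Theorem 3.1 (Below and at the threshold):** *Assume P1 and P2, and fix $0<\varepsilon<1/2$. With probability tending to one as $m\to\infty$, the following hold for all $y$.*

*(a) If $\Delta\le-m^{-2/3+\varepsilon}$, then $f_y$ is strongly convex, and its minimizer can be computed to any number of digits in polynomial time.*

*(b) If $|\Delta|\le m^{-2/3+\varepsilon}$, then (PLS) can be solved within additive error $t\in(0,1)$ in time $[m(1+\|y\|)/t]^{O(m^{3\varepsilon/2})}$.*

The next theorem is the main result. An instance of CLIQUE consists of a graph and an integer $s$, and asks for $s$ pairwise adjacent vertices.

**Theorem 3.2 (NP-hardness above the threshold):** *Assume P1–P3. Fix $0<\varepsilon<1/2$ and $\Delta_0>0$, and suppose that*
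$$m^{-2/3+\varepsilon}\le\Delta\le\Delta_0 .$$
*There is a randomized polynomial-time algorithm that takes $\Phi$ and an instance of CLIQUE with at most $m^{\varepsilon/2000}$ vertices, and returns $x^0\in\mathbb R^n$ and $M\in\mathbb R$. With probability tending to one over $\Phi$ and the random choices of the algorithm, the following holds for all instances simultaneously.*

*We have $\|x^0\|\le\Delta^{-6}m^{1/2+\varepsilon}$, and every $y$ with $\|y-\Phi x^0\|\le\Delta^3m^{1/2-\varepsilon}$ satisfies*
$$\inf f_y\le M-\Delta^3m^{1-\varepsilon}\quad\text{if the clique exists},$$
$$\inf f_y\ge M+\Delta^3m^{1-\varepsilon}\quad\text{if it does not}.$$

The proof occupies Appendices C–E. Appendix F derives the following consequences.

**Corollary 3.3:** *Assume P1–P3, let $n=\lfloor\alpha m\rfloor$ for a rational $\alpha>\alpha_c$, and fix $0<\varepsilon<1/2$. Consider two tasks:*

*(a) find $x$ with $f_y(x)\le\inf f_y+m^{1-\varepsilon}$;*

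*(b) find $x$ within distance $m^{1/2-\varepsilon}$ of a global minimizer.*

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm performs either task for all $y$ on a set of matrices whose probability is bounded away from zero. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, neither do polynomial-size circuits that depend arbitrarily on $\Phi$.*

*Both statements persist if success is required only with probability $2/3$ on $y=\Phi x^0+N(0,m^{-2\varepsilon}I)$, for each $x^0$ with $\|x^0\|\le m^{1/2+\varepsilon}$.*

The exponent in (a) is the best possible, since an ordinary least squares solution has additive error at most $nP(\infty)=O(m)$.

**Corollary 3.4:** *For SCAD, MCP and the Nikolova penalty with $\kappa<1$, (PLS) passes from polynomial time to NP-hardness at $n/m=(1-\sqrt\kappa)^2$. For SCAD with $a=3.7$, in the normalization $\lambda_0=2$ of [2], this ratio is $0.153\ldots$. For MCP with shape parameter 3 it is $0.178\ldots$.*

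## 4. Outline of the Reduction

A very large coefficient lies where the penalty is flat, so its column is in effect projected out. We project out just enough columns that the Gram matrix of a set $J$ of other columns has its lower spectral edge slightly below $\kappa$. Let $H$ be that Gram matrix minus $\kappa I$.

Next we choose the response to make a prescribed point $x^*$ stationary. Most coordinates of $x^*$ in $J$ lie where the concavity is essentially maximal. Those in a small set $W$ lie at breakpoints $\sigma_jt_0$, with $\sigma_j=\pm1$. For SCAD, a small displacement $h$ then changes the objective by

$$h^THh+\kappa\sum_{j\in W}(\sigma_jh_j)_+^2 .$$

Only displacements close to the lowest eigenvectors of $H$ can make this negative. The entries of these eigenvectors are essentially Gaussian. Since $(\sigma t)_+^2=(t^2+\sigma t|t|)/2$, the second term has an even part and an odd part. We choose $|W|$ so that the even part almost cancels the smallest eigenvalue. By correlating the signs with the eigenvectors, we make the odd part reproduce a cubic form of our choice on the sphere. Whether the objective can fall below its value at $x^*$ then depends on the extreme value of that form.

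The cubic form that encodes a clique is due to Nesterov [15], who built on Motzkin and Straus [16]. Encoding an instance in the stability of a stationary point goes back to Murty and Kabadi [17]. Bandeira, Kunisky and Wein [18] used the extreme eigenspace of a random matrix for hardness of certification, by planting structure in the matrix. The correction $\chi$ in Appendix C, which accounts for the remaining eigenvectors, is the reaction term familiar from spin glasses [19].

## 5. Discussion and Conclusion

The intractability found in [1] does not depend on an artificial model matrix. For Gaussian matrices, no polynomial-time method can guarantee the global SCAD or MCP estimator much beyond the range where convex optimization already does, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The exponent $2/3$ is also sharp. By Theorem 3.1(b), hardness at $\Delta=m^{-2/3+o(1)}$ would give randomized subexponential algorithms for NP.

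Three limits should be kept in mind.

- The hard coefficient vector depends on $\Phi$, and its support has size proportional to $m$. There is therefore no conflict with guarantees for very sparse signals [11]. Nothing is claimed for signals drawn independently of $\Phi$.
- The noise level may be $m^{-\varepsilon}$ for any $\varepsilon>0$. We do not reach a constant noise level.
- The proof does not cover penalties with $\kappa\ge1$, penalties whose concavity peaks only at a smooth point, or correlated and non-Gaussian matrices.

## Appendix A. Facts about Gaussian Matrices

Here $Z$ has independent $N(0,1)$ entries.

**G1** (rigidity [20, Theorem 2.10]). Fix $c,\varepsilon'>0$, and let $Z$ be $d\times N$ with $\sqrt d\le N\le(1-c)d$. With probability tending to one, for every $i$ the $i$th smallest eigenvalue of $Z^TZ$ equals
$$(\sqrt d-\sqrt N)^2+\sqrt{dN}\,\big[q_i+O(N^{-2/3+\varepsilon'})\big].$$
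The numbers $q_i\asymp(i/N)^{2/3}$ are the rescaled Marchenko–Pastur quantiles, measured from the lower edge.

**G2** [21, Section 7.3]. If $Z$ is $d\times N$ with $d\ge N$, its singular values lie within $\sqrt N+t$ of $\sqrt d$ with probability at least $1-2e^{-ct^2}$, for an absolute constant $c>0$.

**G3.** If $Z$ has $d$ rows and $O(m)$ columns, then with probability tending to one
$$\big|\,\|Zh\|-\sqrt d\,\|h\|\,\big|\le(\log m)\|h\|_1\quad\text{for all }h.$$
This is the matrix deviation inequality [21, Theorem 9.1.1] for the $\ell_1$ ball, followed by Markov's inequality.

## Appendix B. Proof of Theorem 3.1

Write
$$f_y(x)=x^T(\Phi^T\Phi-\kappa I)x-2y^T\Phi x+\|y\|^2+\sum_i\psi(x_i).$$

(a) Deleting columns cannot decrease the smallest eigenvalue of $\Phi^T\Phi$. Apply G1 with $\lfloor\alpha_cm-m^{1/3+\varepsilon}\rfloor$ columns and $\varepsilon'=\varepsilon/2$. It gives $\Phi^T\Phi-\kappa I\succeq m^{-2/3}I$. Thus $f_y$ is strongly convex. Its minimizer has norm $O(\|y\|)$, and the ellipsoid method applies.

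(b) By G1, only $O(m^{3\varepsilon/2})$ eigenvalues of $\Phi^T\Phi$ lie below $\kappa$. Write the negative part of $\Phi^T\Phi-\kappa I$ as $-B^TB$, where $B$ has that many rows and $\|B\|\le1$. For each $\xi$, the function $f_y(x)+\|Bx-\xi\|^2$ is convex in $x$, and minimizing it over $\xi$ recovers $f_y(x)$. Minimizers of $f_y$ again have norm $O(\|y\|)$. As in [22], it suffices to solve the convex problem on a ball of that radius, for each $\xi$ in a grid of radius $O(\|y\|)$ and mesh $t/m$. ∎

## Appendix C. Proof of Theorem 3.2

Throughout, $m$ is large. Implied constants, and constants $c>0$, depend only on $P$, $\varepsilon$ and $\Delta_0$. Set

$$\delta=\varepsilon/40,\qquad z=m^{-\delta/10},\qquad v=\lfloor m^{\delta/50}\rfloor,\qquad\theta=\min(\Delta,1)\,m^{-\delta}.$$

Note that $\sqrt\theta\le z^5$. After adding isolated vertices, we may assume that the graph has $v$ vertices and that $2\le s\le v$.

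Call a probability *overwhelming* if it is at least $1-\exp(-m^{\delta/10})$. There are at most $v2^{v^2}$ instances. Every event below that depends on the instance has overwhelming probability, so a union bound covers all instances at once.

### C.1. Splitting the columns

Let $N_0=\lceil m^{1-4\delta}\rceil$ and $d_0=\lfloor(\sqrt{\kappa m}+(1-\theta)\sqrt{N_0})^2\rfloor$. Then $N_0<d_0<m$. We choose integers $N$ and $d$ as follows.

- *Case 1:* $n\ge m-d_0+N_0$. Take $N=N_0$ and $d=d_0$.
- *Case 2:* $n<m-d_0+N_0$. The expression $\sqrt{m-n+N}-(1-\theta)\sqrt N-\sqrt{\kappa m}$ is positive at $N=N_0$. At $N=n$ it equals $\sqrt m\,[\sqrt{\alpha_c}-(1-\theta)\sqrt{\alpha_c+\Delta}\,]$, which is negative because $\theta=o(\Delta)$. Take an $N$ where the sign changes, and put $d=m-n+N$.

In both cases
$$\sqrt d-\sqrt N=\sqrt{\kappa m}-\theta\sqrt N+O(N^{-1/2}),\qquad d-N\ge\kappa m/2.\tag{C1}$$

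Partition the column indices into fixed sets $T$, $J$ and $\mathcal O$, with $|T|=m-d$ and $|J|=N$. In Case 2, $\mathcal O$ is empty.

By (C1), $n\ge m-d+N=(1-\kappa)m-O(\sqrt{mN})$. Since $1-\kappa>\alpha_c$, either $N\ge cm$ or $\Delta\ge c$. Each alternative gives
$$\theta N^{2/3}\ge m^\delta.\tag{C2}$$
In Case 1 the second alternative holds, so $\theta\asymp m^{-\delta}$.

### C.2. The lower edge of the spectrum

Let $A$ consist of the columns outside $T$, projected onto the orthogonal complement of the span of $\Phi_T$. Given $\Phi_T$, they are independent $N(0,I_d/m)$ vectors. Put

$$H=A_J^TA_J-\kappa I,\quad\rho=\sqrt{N/m},\quad\tau=z\rho\theta,\quad\gamma=\theta/z^2,\quad r=\lceil N\gamma^{3/2}\rceil .$$

Then $m^\delta\le r=O(z^2\theta N)$ and $\gamma\le\sqrt\theta$.

Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $H$. By (C1),
$$(\sqrt d-\sqrt N)^2/m=\kappa-(2\sqrt\kappa+o(1))\rho\theta .$$
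Hence (C2) and G1, with $\varepsilon'=\delta/2$, give
$$-\mu_1\asymp\rho\theta,\qquad\mu_{v^2}-\mu_1=O(\tau),$$
$$|\mu_i|=O(\rho\gamma)\ \ (i\le r),\qquad\mu_i\asymp\rho\,(i/N)^{2/3}\ \ (i>r).\tag{C3}$$
In particular, $\mu_{r+1}\asymp\rho\gamma$ and $\|H\|=O(\rho)$. From now on we condition on eigenvalues satisfying (C3).

Let $U$ be the matrix of eigenvectors, each multiplied by an independent random sign. It is a Haar orthogonal matrix, independent of the eigenvalues. Let $V$ consist of its first $r$ columns, and define

$$R=U\,\mathrm{diag}(0,\dots,0,\mu_{r+1}^{-1},\dots,\mu_N^{-1})\,U^T,\qquad\chi=\frac{\operatorname{tr}R}{N},\qquad\omega=\frac1{\chi+\nu}.$$

By (C3), $\chi\asymp1/\rho$ and $\omega\asymp\rho$.

Draw an independent $r\times r$ standard Wishart matrix $S$ with $N$ degrees of freedom. By the polar decomposition, $\Gamma=VS^{1/2}$ has independent $N(0,1)$ entries. Denote its rows by $g_j\in\mathbb R^r$, for $j\in J$.

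### C.3. Encoding the graph

Assign one coordinate of $\mathbb R^r$ to each vertex and one to each edge, all among the first $v^2$ coordinates. Define
$$K(e)=\sum_{\text{edges }\{i,j\}}e_i\,e_j\,e_{\{i,j\}},\qquad a_k=\sqrt{\tfrac2{27}(1-1/k)}.$$

If the largest clique has size $k$, then
$$\min_{\|e\|=1}K(e)=-a_k.\tag{C4}$$

To see this, give the vertex coordinates squared norm $t$ and optimize the edge coordinates. The result is $-\sqrt{1-t}\,\big(\sum_{\text{edges}}e_i^2e_j^2\big)^{1/2}$. By the Motzkin–Straus theorem [16], the maximum of the inner sum is $t^2(1-1/k)/2$. The best choice is then $t=2/3$.

Put $a^*=(a_{s-1}+a_s)/2$. It differs from both $a_{s-1}$ and $a_s$ by at least $1/(16v^2)$. Define
$$\beta=\frac{\sqrt{8/\pi}}{v^2\log^3m},\qquad w=\left\lceil\frac{2N|\mu_1|}{\omega(1-\beta a^*)}\right\rceil\asymp\theta N.$$

Let $W$ be the first $w$ indices of $J$. Given $\Gamma$, draw independent signs $\sigma_j$ for $j\in W$, with means $K(g_j)/(v^2\log^3m)$ clipped to $[-1,1]$.

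### C.4. The response

Define a point $x^*$ and slopes $k_j\in\partial\psi(x_j^*)$ as follows.

- For $j\in W$, let $x_j^*=\sigma_jt_0$ and $k_j=\sigma_j\psi'(t_0-)$.
- For $j\in J\setminus W$, let $x_j^*=t_0-\tau$ and $k_j=\psi'(t_0-\tau)$.
- For $j\in\mathcal O$, let $x^*_j=0$.

Let $\zeta$ be the vector in the span of $A_J$ with $2A_j^T\zeta=k_j-2\kappa x_j^*$ for all $j\in J$. Since $A_J^TA_J\succeq(\kappa/2)I$, we have $\|\zeta\|=O(\sqrt N)$. With $L=m^{15\delta}/\Delta^3$, put
$$\tilde y=Ax^*+\zeta,\qquad y^0=L^2\Phi_T\mathbf 1+\tilde y.$$

The vector $y^0$ lies in the span of $\Phi_{T\cup J}$, whose smallest singular value is at least $c$ by (C1) and G2. Hence $y^0=\Phi x^0$ for a vector $x^0$ of norm $O(L^2\sqrt m)$, which is at most $\Delta^{-6}m^{1/2+\varepsilon}$.

Define the projected objective
$$\tilde f(x)=\|\tilde y-Ax\|^2+\sum_{j\notin T}P(x_j).$$
Then $\tilde f(x^*)=O(N)$. For $j\in J$ and $h\in\mathbb R^J$, let
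$$D_j(t)=\psi(x_j^*+t)-\psi(x_j^*)-k_jt\ge0,\qquad Q(h)=h^THh+\sum_{j\in J}D_j(h_j).$$

The choice of $\zeta$ cancels the linear terms on $J$. For every $h\in\mathbb R^{J\cup\mathcal O}$ we therefore have
$$\tilde f(x^*+h)-\tilde f(x^*)=Q(h_J)+\|A_{\mathcal O}h_{\mathcal O}\|^2+2\langle A_{\mathcal O}h_{\mathcal O},A_Jh_J-\zeta\rangle+\sum_{j\in\mathcal O}P(h_j).\tag{C5}$$

### C.5. Completion of the proof

With probability tending to one, the next three lemmas hold for all instances.

**Lemma C.1:** *If there is no clique of size $s$, then $Q(h)\ge\tau\|h\|^2$ for all $h$. If there is one, then $\inf Q\le-z^2\tau^3N$.*

**Lemma C.2:** *If there is no clique of size $s$, then $\inf\tilde f=\tilde f(x^*)$.*

**Lemma C.3:** *$\inf f_{y^0}=\inf\tilde f+|T|P(\infty)+O(m/L)$.*

Put $G=z^2\tau^3N=z^5\rho^3\theta^3N$. Since $N\ge m^{1-4\delta}$ and $\rho\ge m^{-2\delta}$, we have $G\ge\Delta^3m^{1-14\delta}$. Let
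$$M=\tilde f(x^*)+|T|P(\infty)-G/2.$$

If the clique exists, then Lemma C.1 and (C5) with $h_{\mathcal O}=0$ give $\inf\tilde f\le\tilde f(x^*)-G$. Otherwise Lemma C.2 applies. Since $m/L=o(G)$, Lemma C.3 shows that $\inf f_{y^0}$ is at most $M-G/3$ in the first case and at least $M+G/3$ in the second.

Finally, $\sqrt{f_y(x)}$ is 1-Lipschitz in $y$ for each $x$, and hence so is $\sqrt{\inf f_y}$. Also $\inf f_{y^0}=O(m)$. Moving $y^0$ by at most $\Delta^3m^{1/2-\varepsilon}$ thus changes the infimum by $O(\Delta^3m^{1-\varepsilon})$. As $\Delta^3m^{1-\varepsilon}=o(G)$, the theorem follows. ∎

## Appendix D. Proof of Lemma C.1

### D.1. Four estimates

With overwhelming probability, the following hold for all unit vectors $e\in\mathbb R^r$. Matrix errors are in operator norm, and $\phi(t)$ may be either $t_+$ or $\min(t_+,\log m)$.

$$S=N\big(I+O(z\sqrt\theta)\big),\tag{D1}$$
$$R_{WW}=\chi\big(I+O(z)\big),\tag{D2}$$
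$$\sum_{j\in W}\phi(\sigma_jg_j^Te)^2=\frac w2\big(1+\beta K(e)+O(z\log m)\big),\tag{D3}$$
$$\sum_{j\in J\setminus W}(g_j^Te)_+^2\ge N/3.\tag{D4}$$

Estimate (D1) follows from G2 and $r=O(z^2\theta N)$.

For (D2), represent the rows of $U$ indexed by $W$ as $(YY^T)^{-1/2}Y$, where $Y$ is a $w\times N$ standard Gaussian matrix. By G2, $YY^T=N(I+O(\sqrt\theta))$. Let $\Lambda$ be the diagonal matrix in the definition of $R$. For a fixed unit vector $u$, the quantity $u^TY\Lambda Y^Tu$ is a weighted sum of independent chi-square variables, with mean $N\chi$. Bernstein's inequality and a $1/4$-net of size $9^w$ give
$$\|Y\Lambda Y^T-N\chi I\|=O\big(\sqrt w\,\|\Lambda\|_F+w\|\Lambda\|\big),$$
except with probability $2e^{-w}$. Now $\|\Lambda\|_F^2\le N\chi\|\Lambda\|$ and $w\|\Lambda\|/(N\chi)=O(\theta/\gamma)=O(z^2)$. This proves (D2).

For (D3), let $g$ be standard Gaussian and put $X=g^Te$. For distinct indices $i,j,k$,
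$$E[g_ig_jg_k\mid X]=e_ie_je_k(X^3-3X).$$
Also $E[(X^3-3X)X|X|]=\sqrt{8/\pi}$. Using $(\sigma X)_+^2=(X^2+\sigma X|X|)/2$, we obtain
$$E\,\phi(\sigma X)^2=\tfrac12\big(1+\beta K(e)\big)+O(1/m).$$
The error term covers the truncation in $\phi$ and the clipping of the mean of $\sigma$. These act only if $X$, or one of the first $v^2$ coordinates of $g$, exceeds $\log m$ in absolute value.

The summands in (D3) are independent and bounded by $(g_j^Te)^2$. Apply Bernstein's inequality on a $(1/m)$-net of size $(3m)^r$. Except with probability $2e^{-r}$, the average is within $O(\sqrt{r\log m/w})=O(z\log m)$ of its expectation at every net point. By G2 the average is $O(1)$-Lipschitz in $e$, and so is its expectation. This proves (D3). The same argument without signs proves (D4).

By the choice of $w$, we have $\frac{\omega w}2(1-\beta a^*)=-N\mu_1+O(\rho)$. Also $z\omega w\asymp\tau N$. Hence (D3) gives
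$$N\mu_1+\omega\sum_{j\in W}\phi(\sigma_jg_j^Te)^2=\frac{\omega w\beta}2\big(a^*+K(e)\big)+O(\tau N\log m).\tag{D5}$$

Moreover $\omega w\beta/v^2\ge c\,\tau Nm^{\delta/50}/\log^3m$. Together with (C4), this yields two conclusions.

- If there is no clique of size $s$, then (D5) is at least $\tau N\log m$ for every $e$.
- If there is one, then (D5) is at most $-\tau N\log m$ at a minimizer of $K$.

### D.2. No clique

Write $h=V\xi+h_\perp$ with $V^Th_\perp=0$. Since $\tau\le z\mu_{r+1}$,
$$Q(h)-\tau\|h\|^2\ge(\mu_1-\tau)\|\xi\|^2+(1-z)h_\perp^THh_\perp+\sum_jD_j(h_j).\tag{D6}$$

Suppose that the left side is negative. Then $\xi\ne0$. Write $\xi=bS^{1/2}e$ with $b>0$ and $\|e\|=1$. Thus $V\xi=b\Gamma e$ and $\|\xi\|^2=b^2N(1+O(z))$.

We first bound $b$. Condition P3, convexity and the limit $D(t)/t^2\to\kappa$ imply $D(t)\ge ct_+^2$ for all $t$. For $j\in J\setminus W$ and $t\ge\tau$, convexity also gives $D_j(t)\ge D(t-\tau)$. Therefore (D6) and (C3) force
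$$\|h_\perp\|=O(zb\sqrt N),\qquad\sum_{j\in J\setminus W}(h_j-\tau)_+^2=O(\rho\theta b^2N).$$
By (D4) and the triangle inequality, $b\sqrt{N/3}\le\tau\sqrt N+O(zb\sqrt N)$. Hence $b\le2\tau$.

Now take $\phi(t)=\min(t_+,\log m)$. Define a vector $u$, supported on $W$, by
$$u_j=\sigma_j\,\omega b\,\phi(\sigma_jg_j^Te).$$
Then $\|u\|_\infty=o(1)$. For $j\in W$ we have $D_j(t)=D(\sigma_jt)$, and
$$D_j(t)\ge2u_jt-\nu u_j^2\quad\text{for all }t.$$
Indeed, if $\nu>0$ the right side is a tangent line of the convex function $D_j$. If $\nu=0$ it is a supporting line at the corner.

Insert this bound in (D6), drop the terms $D_j$ with $j\notin W$, and minimize over $h_\perp$. We get
$$Q(h)-\tau\|h\|^2\ge(\mu_1-\tau)\|\xi\|^2+2b\,u^T\Gamma e-\nu\|u\|^2-\frac{u^TRu}{1-z}.$$

Since $t\phi(t)\ge\phi(t)^2$, we have $b\,u^T\Gamma e\ge\|u\|^2/\omega$. By (D2), the two subtracted terms add up to $(1+O(z))\|u\|^2/\omega$. The right side is therefore at least
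$$b^2\Big[N\mu_1+\omega\sum_{j\in W}\phi(\sigma_jg_j^Te)^2-O(\tau N)\Big].$$
This is positive by (D5), a contradiction.

### D.3. A clique exists

Fix a unit minimizer $e$ of $K$ that depends only on the graph. It is supported on the first $v^2$ coordinates. Put $b=z\tau$ and $\xi=bS^{1/2}e$, and define $u$ as above, now with $\phi(t)=t_+$. Let
$$h'=V\xi-Ru,\qquad h=h'+\eta,$$
where $\eta$ is supported on $W$ and $\eta_W=(R_{WW}-\chi I)u_W$. By (C3) and (D1)–(D3),
$$\|u\|=O(\rho\,b\sqrt{\theta N}),\qquad\|\eta\|=O(z\,b\sqrt{\theta N}),$$
$$\|Ru\|^2\le\|R\|\,u^TRu=O(z^2b^2N).$$
In particular, $\|h'\|$ and $\|h\|$ are $O(b\sqrt N)$.

*The quadratic term.* We have $Hh'=HV\xi-(I-VV^T)u$. Its norm is $O(\rho\,b\sqrt{\theta N})$, because $\gamma\le\sqrt\theta$. Hence
$$h^THh=h'^THh'+O(\tau b^2N).$$
By (D1), $\xi=b\sqrt N(e+O(z\sqrt\theta))$. With (C3) and (D2), this gives
$$h'^THh'=\sum_{i\le r}\mu_i\xi_i^2+u^TRu=b^2N\mu_1+\chi\|u\|^2+O(\tau b^2N).$$

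*The size of the coordinates.* For $j\in W$ we have $h_j=bg_j^Te-\chi u_j$. If $\sigma_jg_j^Te\le0$, this equals $bg_j^Te$. Otherwise it equals $\nu u_j$, because $1-\chi\omega=\nu\omega$. In both cases $|h_j|\le b|g_j^Te|$. With overwhelming probability this is at most $b/z=\tau$ for all $j\in W$.

Next, $U^Th'$ is determined by the eigenvalues, $S$, the signs and the rows of $U$ indexed by $W$. Given these, the law of $U$ is invariant under orthogonal transformations of the coordinates in $J\setminus W$. So $h_{J\setminus W}=h'_{J\setminus W}$ has a uniformly distributed direction, and its norm is $O(b\sqrt N)$. Except with probability $2N\exp(-c/z^2)$, its coordinates are also at most $\tau$ in absolute value.

*The terms $D_j$.* If $u_j\ne0$, then P3 gives $D_j(h_j)=D(\nu|u_j|)=\nu u_j^2$. Every other coordinate moves, up to reflection, within $[t_0-2\tau,t_0]$. There $\psi''=O(\tau)$, so $D_j(h_j)=O(\tau h_j^2)$.

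Adding the contributions and using (D5), we find
$$Q(h)\le b^2N\mu_1+\|u\|^2/\omega+O(\tau b^2N)\le-\tau b^2N=-z^2\tau^3N.\qquad∎$$

## Appendix E. Proofs of Lemmas C.2 and C.3

**Proof of Lemma C.2.** In Case 2 the claim follows from (C5) and Lemma C.1. In Case 1, $\rho\asymp m^{-2\delta}$ and $\theta\asymp m^{-\delta}$, so
$$\rho^2\log^2m=o(\tau).\tag{E1}$$

Suppose that $\tilde f(x^*+h)\le\tilde f(x^*)$. Put
$$\ell=\sum_{j\in\mathcal O}\min(|h_j|,1),\qquad\mathcal E=\ell+\|h_{\mathcal O}\|^2.$$
By P1, $P(t)\ge P(1)\min(|t|,1)$. Since $\tilde f(x^*)=O(N)$, it follows that $\ell=O(N)$. Splitting the coordinates at absolute value 1 gives
$$\|h_{\mathcal O}\|_1\le\mathcal E,\qquad\|h_{\mathcal O}\|_1\le\ell+\sqrt\ell\,\|h_{\mathcal O}\|=O(\sqrt{N\mathcal E}).$$

Given $\Phi_T$, the matrix $A_{\mathcal O}$ is independent of $A_J$ and $\zeta$. Apply G3 to $A_{\mathcal O}$, and also to its projection onto the $N$-dimensional span of $A_J$. We obtain
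$$\|A_{\mathcal O}h_{\mathcal O}\|^2+\sum_{j\in\mathcal O}P(h_j)\ge c\,\mathcal E,$$
$$|\langle A_{\mathcal O}h_{\mathcal O},A_Jh_J\rangle|=O(\rho\log m)\sqrt{\mathcal E}\,\|h_J\|.$$

For $j\in\mathcal O$, the variable $A_j^T\zeta$ is conditionally Gaussian with variance $O(\rho^2)$. With overwhelming probability all these variables are at most $\sqrt\rho$ in absolute value. Then $|\langle A_{\mathcal O}h_{\mathcal O},\zeta\rangle|\le\sqrt\rho\,\mathcal E$.

Substitute these bounds in (C5) and minimize over $\mathcal E$. This gives
$$\tilde f(x^*+h)-\tilde f(x^*)\ge Q(h_J)-O(\rho^2\log^2m)\|h_J\|^2,$$
which is nonnegative by Lemma C.1 and (E1). ∎

**Proof of Lemma C.3.** Given the coordinates outside $T$, one can choose $x_T$ to cancel the component of the residual in the span of $\Phi_T$. Hence $\inf f_{y^0}\le\inf\tilde f+|T|P(\infty)$.

For the lower bound, we first show that with probability tending to one,
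$$\operatorname{dist}(\Phi_T\mathbf 1,\operatorname{span}\Phi_\Omega)^2\ge c\,|T\setminus\Omega|\quad\text{whenever }|\Omega|\le(1-\kappa/3)m.\tag{E2}$$
For a fixed $\Omega$, the left side is $|T\setminus\Omega|/m$ times a chi-square variable with $q=m-|\Omega|\ge\kappa m/3$ degrees of freedom. Such a variable is below $tq$ with probability at most $(3t)^{q/2}$. For a small constant $t$ this is at most $4^{-n}$. A union bound over $\Omega$ proves (E2).

Now let $f_{y^0}(x)\le\inf\tilde f+|T|P(\infty)+1$, and put $\Omega=\{j:|x_j|>L\}$.

- In Case 1, $|\Omega|P(L)\le|T|P(\infty)+O(N)$. Thus $|\Omega|\le m-d+o(m)$.
- In Case 2, $|\Omega|\le n=m-(d-N)$.

By (C1), the size condition in (E2) holds in both cases. Since $\|\Phi\|=O(1)$,
$$L^2\operatorname{dist}(\Phi_T\mathbf 1,\operatorname{span}\Phi_\Omega)\le\|y^0-\Phi x\|+\|\tilde y\|+\|\Phi\|L\sqrt n=O(L\sqrt m).$$
Therefore $|T\setminus\Omega|=O(m/L^2)$. By P1,
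$$\sum_{j\in T}P(x_j)\ge|T|P(\infty)-O(m/L).$$
Projecting the residual gives $f_{y^0}(x)\ge\inf\tilde f+\sum_{j\in T}P(x_j)$, which completes the proof. ∎

## Appendix F. Proof of Corollary 3.3

Apply Theorem 3.2 with $\varepsilon/2$. Here $\Delta$ is bounded away from zero. Given an instance of CLIQUE, choose $m$ polynomially large, sample $\Phi$, and compute $x^0$ and $M$. Let $y=\Phi x^0$, with or without the stated noise. With probability tending to one the noise has norm at most $2m^{1/2-\varepsilon}$, so the theorem applies to $y$.

On these inputs $\inf f_y=O(m)$ and $\|\Phi\|=O(1)$, and $P$ is Lipschitz. A solution of task (b) therefore has objective value at most $\inf f_y+O(m^{1-\varepsilon})$, as does a solution of task (a).

Run the assumed algorithm, and accept if its output $x$ satisfies $f_y(x)\le M$. If there is no clique, we accept with probability $o(1)$. If there is one, we accept with probability bounded away from zero. Repetition places CLIQUE in BPP.

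For circuits, fix for each $m$ a matrix and an outcome of the reduction's random choices for which both the theorem and the circuit succeed. Use the circuit, together with polynomially many bits of these data, as advice. This places CLIQUE in $\mathrm{BPP/poly}=\mathrm{P/poly}$. ∎
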